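# Self-normalized diagnostic checking in FARIMA models when the errors have no fourth moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the self-normalized portmanteau test of a FARIMA model whose GARCH(1,1) errors have a finite variance and an infinite fourth moment. For a fixed number $m$ of lags, the null limit is a functional of an $m$-dimensional stable process that involves the GARCH and FARIMA parameters. We show that this limit, divided by $m^2$, tends to an explicit constant that depends only on the tail index. The constant is strictly below 4, whereas the usual critical values are equivalent to $4m^2$. The unmodified test therefore remains asymptotically valid for all large $m$, and its asymptotic level tends to zero. We also prove that no symmetric Lévy process can produce a constant above the Brownian value 4.

## 1. Introduction

Long memory is commonly described by the FARIMA$(p,d_0,q)$ equation
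$$a(L)(1-L)^{d_0}X_t=b(L)\epsilon_t, \tag{1}$$
where $L$ is the lag operator and $a,b$ are polynomials equal to 1 at the origin. The model is called weak when the errors are only required to be uncorrelated.

To validate a weak model, Boubacar Maïnassara, Esstafa and Saussereau (2019) introduced a self-normalized statistic $Q_m^{\rm SN}$ based on $m$ residual autocovariances. It follows Kiefer, Vogelsang and Bunzel (2000), Lobato (2001) and Boubacar Maïnassara and Saussereau (2018). For a path $z:[0,1]\to\mathbb R^m$, put
$$\mathcal U(z)=z(1)^\top\Big[\int_0^1\{z(r)-rz(1)\}\{z(r)-rz(1)\}^\top dr\Big]^{-1}z(1),$$
with $\mathcal U(z)=0$ if the matrix is singular. The critical values are the quantiles $u_m(1-\alpha)$ of $\mathcal U$ evaluated at an $m$-dimensional Brownian motion.

That theory needs more than four moments, which financial returns often lack. The supplement of the 2019 paper tries the procedure on GARCH errors with infinite moments, without a supporting theorem. Its tables also show that the test tends to reject less often as $m$ increases. This suggests a question: **what does $Q_m^{\rm SN}$ do when the fourth moment is infinite and the number of lags is large?**

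In this situation the sample autocovariances have stable limits (Mikosch and Stărică, 2000). Ibragimov, Pedersen and Skrobotov (2020, Remark 2.5) point out that the justification of Lobato's test is then lost. Like Pedersen (2020), they use instead a $t$-statistic computed from groups of observations, which handles one parameter at a time.

Normalization by sums of squares is well understood under heavy tails or symmetry: see Efron (1969), Logan et al. (1973), Pinelis (1994) and Matsui, Mikosch and Wintenberger (2026). These results do not apply to $\mathcal U$, whose normalizer depends on the order of the observations. To our knowledge, the behaviour of $\mathcal U$ for stable processes of large dimension has not been studied.

We determine this behaviour to first order. The spectral measure disappears in the limit, and so do the estimated parameters. The tail index remains, and it moves the statistic in the conservative direction.

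Section 2 gives the assumptions and defines the statistic. The results are in Section 3, with Theorem 4 answering the question. Proofs are collected in Appendix A, and the constant is computed in Appendix B.

## 2. Assumptions and estimation procedure

The parameter $\theta$ consists of the coefficients of two polynomials $a_\theta,b_\theta$ and a memory parameter $d$. It ranges over the compact set $\Theta$ on which the roots of $a_\theta b_\theta$ have modulus at least $1+\delta_0>1$ and $d\in[d_1,d_2]\subset(-1/2,1/2)$, where $d_1-d_0>-1/2$. We observe $X_1,\dots,X_n$ from the stationary solution of (1).

**(A1)** The true value $\theta_0$ is interior to $\Theta$. The polynomials $a,b$ have degrees exactly $p,q$ and no common root.

**(A2)** The noise is the stationary solution of $\epsilon_t=\sigma_t\eta_t$, $\sigma_t^2=\omega+\alpha_1\epsilon_{t-1}^2+\beta_1\sigma_{t-1}^2$. The $\eta_t$ are iid $\mathcal N(0,1)$, $\omega,\alpha_1>0$, $\beta_1\ge0$, and
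$$\alpha_1+\beta_1<1<3\alpha_1^2+2\alpha_1\beta_1+\beta_1^2 .$$

Write $\pi_t=\alpha_1\eta_t^2+\beta_1$. The inequalities say that the positive root $\kappa$ of $\mathbb E\pi_0^\kappa=1$ lies in $(1,2)$. Then $\mathbb P(|\epsilon_0|>x)\sim Cx^{-2\kappa}$ (Mikosch and Stărică, 2000).

Let $\epsilon_t(\theta)=b_\theta^{-1}(L)a_\theta(L)(1-L)^dX_t$, and let $\tilde\epsilon_t(\theta)$ be the same expression with $X_s$ replaced by 0 for $s\le0$. The estimator $\hat\theta_n$ minimizes $\sum_{t\le n}\tilde\epsilon_t^2(\theta)$ over $\Theta$. It is consistent whenever the noise is strictly stationary, ergodic, centred and uncorrelated (Boubacar Maïnassara, Esstafa and Saussereau, 2021, Theorem 1).

Put $\hat e_t=\tilde\epsilon_t(\hat\theta_n)$, $\dot e_t=\partial_\theta\tilde\epsilon_t(\hat\theta_n)$ and $\mathbf e_t=(\hat e_{t-1},\dots,\hat e_{t-m})^\top$. Define
$$\hat\gamma_m=\frac1n\sum_{t=1}^n\hat e_t\mathbf e_t,\qquad \hat\Psi=\frac1n\sum_{t=1}^n\mathbf e_t\dot e_t^\top,\qquad \hat J=\frac1n\sum_{t=1}^n\dot e_t\dot e_t^\top,\qquad \hat Y_t=\hat e_t(\mathbf e_t-\hat\Psi\hat J^{-1}\dot e_t).$$
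With $\hat S_t=\sum_{j\le t}(\hat Y_j-\hat\gamma_m)$, the statistic of the 2019 paper is
$$Q_m^{\rm SN}=n\,\hat\gamma_m^\top\Big(n^{-2}\sum_{t=1}^n\hat S_t\hat S_t^\top\Big)^{-1}\hat\gamma_m .$$

## 3. Diagnostic checking without a fourth moment

### 3.1. The self-normalized functional in large dimension

For $0<\kappa\le2$, put $\nu=2/(2+\kappa)$ and define $c(\kappa)$ by
$$\frac1{c(\kappa)}=2\nu\left\{\frac{\Gamma(2\nu)\Gamma(2-\nu)}{\Gamma(\nu)}\right\}^2\int_0^\infty\frac{{}_2F_1(2\nu,\nu;1;-y)^2}{1+y}\,dy. \tag{2}$$
A process is called non-degenerate if it is not confined to a hyperplane.

**Theorem 1.** *Let $0<\kappa\le2$. For each $m$, let $Z^{(m)}$ be any non-degenerate symmetric $\kappa$-stable Lévy process in $\mathbb R^m$. Then*
$$\mathcal U(Z^{(m)})/m^2\longrightarrow c(\kappa)\quad\text{in probability.}$$
*Moreover $c(2)=4$, and $c(\kappa)<4$ for $\kappa<2$.*

The proof is given in Subsection A.2 and Appendix B.

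**Remark 1.** Nothing else is assumed about the spectral measures. Independent coordinates and rotation-invariant laws give the same limit. Formula (2) gives $c(0+)=2$, and numerically $c(1)\approx3.71$. The case $\kappa=2$, which is within reach of classical random matrix theory, shows that $u_m(1-\alpha)\sim4m^2$ for every $\alpha\in(0,1)$.

Brownian motion is extremal in a much larger class, with no assumption on moments or self-similarity.

**Theorem 2.** *For every $\varepsilon>0$,*
$$\lim_{m\to\infty}\ \sup_Z\ \mathbb P\{\mathcal U(Z)>(4+\varepsilon)m^2\}=0,$$
*where the supremum is over all symmetric Lévy processes in $\mathbb R^m$.*

The proof is given in Subsection A.3.

### 3.2. Asymptotic level of the portmanteau test

**Proposition 3.** *Under (A1) and (A2), for every fixed $m$, $Q_m^{\rm SN}$ converges in law to $\mathcal U(Z^{(m)})$, where $Z^{(m)}$ is a non-degenerate centred $\kappa$-stable Lévy process.*

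The process is constructed in Subsection A.4. Theorem 1 does not apply to it directly, because symmetric errors need not produce a symmetric vector of autocovariances. For example, three consecutive signs contribute $(s_1s_2+s_2s_3,\ s_1s_3)$ to lags 1 and 2. This can equal $(2,1)$ but never $(-2,-1)$. We show in Subsection A.5 that, for GARCH errors, the asymmetry is exponentially small at high lags. This leads to our main result.

**Theorem 4.** *Under (A1) and (A2), for every $\varepsilon>0$,*
$$\lim_{m\to\infty}\limsup_{n\to\infty}\mathbb P\big\{|Q_m^{\rm SN}/m^2-c(\kappa)|>\varepsilon\big\}=0 .$$
*Consequently, for every $\alpha\in(0,1)$,*
$$\lim_{m\to\infty}\limsup_{n\to\infty}\mathbb P\{Q_m^{\rm SN}>u_m(1-\alpha)\}=0 .$$
*In particular, the test has asymptotic level at most $\alpha$ for all sufficiently large $m$.*

**Remark 2.** When $\kappa>2$, the 2019 paper gives asymptotic level $\alpha$ for every $m$. The many-lag level therefore drops from $\alpha$ to 0 when the fourth moment is lost.

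**Remark 3.** The limits are iterated, and we give no explicit threshold for $m$. Since $c(1)$ is close to 4, the theorem should not be read as a quantitative account of small-sample tables. Theorem 4 does not cover infinite variance or the boundary case $\kappa=2$.

## Appendix A. Proofs

We write $1/\mathcal U$ as a variational problem and cut time into blocks. Each block then behaves like a one-dimensional Schrödinger operator with a random potential. Leaving out one block is a standard random matrix device (Silverstein and Bai, 1995). See Ben Arous and Guionnet (2008) for independent heavy-tailed entries, and Dereziński et al. (2020) for residuals of sub-Gaussian projections.

The positive constants $C,c$ may vary from line to line but never depend on $m$.

### A.1. Preliminary results

Let $Z$ be a non-degenerate $\kappa$-stable Lévy process in $\mathbb R^m$, symmetric unless stated otherwise. Its scale $\|\cdot\|$ and spectral measure $\sigma$ satisfy
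$$|\mathbb Ee^{iv^\top Z(1)}|=e^{-\|v\|^\kappa},\qquad \|v\|^\kappa=\int|v^\top x|^\kappa\sigma(dx).$$

Fix an integer $\ell\ge3$ and put $B=\lfloor m/\ell\rfloor$. By self-similarity we may study $\mathcal U=\mathcal U(Z(B\,\cdot))$. Let $S(r)=Z(r)-rZ(B)/B$ and $\mathcal E(g)=\int g'^2$. For $g\in H^1[0,B]$,
$$\int g\,dZ=\frac{Z(B)}B\int g-\int g'S .$$
The least energy under the constraints $\int g=x$ and $\int g\,dZ=0$ is therefore $x^2\mathcal U/B^3$. Hence
$$T:=\frac{B^3}{\mathcal U}=\max\Big\{2\!\int g-\mathcal E(g):\int g\,dZ=0\Big\}=\min\Big\{\int_0^B(v^\top S)^2:v^\top Z(B)=B\Big\}. \tag{3}$$

**Blocks.** Cut $[0,B]$ into unit blocks, and let $I_bg=\int_0^1g(r)\,dZ(b-1+r)$. Put $\mathbb H^D=H_0^1[0,1]$ and $\mathbb H^N=H^1[0,1]$. For $*\in\{D,N\}$, define
$$T^*=\max\Big\{\sum_b\Big(2\!\int g_b-\mathcal E(g_b)\Big):g_b\in\mathbb H^*,\ \sum_bI_bg_b=0\Big\}.$$
Then $T^D\le T\le T^N$. Let $I_b^\dagger$ be the adjoint of $I_b$ on $(\mathbb H^D,\mathcal E)$, and let $y(r)=r(1-r)/2$. Projection gives
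$$T^D=\min_v\sum_b\mathcal E(y-I_b^\dagger v),\qquad \mathcal E(y)=1/12. \tag{4}$$

Non-degenerate stable vectors have densities. So, almost surely, each $I_b$ is onto and the vectors $I_b1$ are linearly independent. For a nonempty set $\mathcal B$ of blocks, define a positive semidefinite matrix by
$$w^\top A^*_{\mathcal B}w=\min\Big\{\sum_{b\in\mathcal B}\mathcal E(g_b):g_b\in\mathbb H^*,\ \sum_{b\in\mathcal B}I_bg_b=w\Big\}. \tag{5}$$
It decreases as $\mathcal B$ grows, and $A^N_{\mathcal B}\preceq A^D_{\mathcal B}=(\sum_{\mathcal B}I_bI_b^\dagger)^{-1}$.

**Lemma 1.** *Let $Z$ be symmetric, or centred with $\kappa>1$. There is $K=K(\kappa,\ell)$ such that, if $|\mathcal B|\ge B/2$, then with probability $1-O(e^{-m})$*
$$m\|v\|^2\le K\min\Big\{\sum_{b\in\mathcal B}\mathcal E(I_b^\dagger v),\ \int_0^B(v^\top S)^2\Big\}\quad\text{for all }v.$$

*Proof.* We use the small-ball method of Koltchinskii and Mendelson (2015). Cut each block of $\mathcal B$ into $k$ equal cells. On each cell place a translate $e_i$ of one function with unit energy, zero integral and zero boundary values. The $k|\mathcal B|$ vectors $\zeta_i=\int e_i\,dZ=-\int e_i'S$ are iid. By Bessel's inequality, both terms of the minimum are at least $\sum_i(v^\top\zeta_i)^2$.

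The variable $v^\top\zeta_i/\|v\|$ is strictly stable, with a scale that depends only on $k$ and $\kappa$. It thus exceeds some $\delta(\kappa,k)>0$ with probability at least some $p_0(\kappa)>0$. Half-spaces have Vapnik–Chervonenkis dimension $m+1$. For $k$ large in terms of $\kappa$ and $\ell$, the empirical frequencies of all half-spaces are therefore within $p_0/2$ of their probabilities, outside an event of probability $O(e^{-m})$. Then $\sum_i(v^\top\zeta_i)^2\ge k|\mathcal B|p_0\delta^2\|v\|^2/2$ for all $v$. ∎

Let $\mathcal A$ be the set of nonzero positive semidefinite matrices with $\|A^{1/2}x\|^2\le K|x|^2/m$ for all $x$. It is closed under passing to a smaller nonzero positive semidefinite matrix. On the event of Lemma 1 it contains $A_{\mathcal B}^D$ and $A_{\mathcal B}^N$. With $\gamma\sim\mathcal N(0,2I)$, put
$$t(A)=\mathbb E\|A^{1/2}\gamma\|^\kappa=C_\kappa\int(x^\top Ax)^{\kappa/2}\sigma(dx).$$
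This quantity is increasing in $A$ and bounded on $\mathcal A$.

**One block.** For a nonnegative trace-class quadratic form $\mathfrak q$ on $H^1[0,1]$, with $\mathfrak q(1)>0$ in case $N$, define
$$h^*(\mathfrak q)=\operatorname{tr}_{\mathbb H^*}\{(\mathcal E+\mathfrak q)^{-1}\mathfrak q\},\qquad F^*(\mathfrak q)=\max_{g\in\mathbb H^*}\Big\{2\!\int g-\mathcal E(g)-\mathfrak q(g)\Big\}.$$
Clearly $F^*$ decreases in $\mathfrak q$. The min–max principle for $\mathfrak q/(\mathcal E+\mathfrak q)$ shows that $h^*$ increases in $\mathfrak q$ and that $h^D\le h^N\le h^D+2$.

We compare the forms
$$\mathfrak q_A(g)=\Big|A^{1/2}\int_0^1g\,dZ\Big|^2\qquad\text{and}\qquad \mathfrak q^t(g)=\int_0^1g^2\,d\tau,$$
where $\tau$ is a subordinator with Laplace exponent $ts^{\kappa/2}$. Put $\psi(t)=\mathbb Eh^D(\mathfrak q^t)$ and $\varphi^*(t)=\mathbb EF^*(\mathfrak q^t)$. By scaling, $\psi$ increases and $\varphi^*$ decreases.

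**Lemma 2.**

*(a) $\mathbb Eh^*(\mathfrak q_A)^4\le C$ on $\mathcal A$.*

*(b) For $t_0>0$, $\mathbb P\{F^N(\mathfrak q_A)>x\}\le C(x^{-2}+m^{-2})$ uniformly over $A\in\mathcal A$ with $t(A)\ge t_0$.*

*(c) If $m\to\infty$, $A\in\mathcal A$ and $t(A)\to t$, then $\mathbb Eh^D(\mathfrak q_A)\to\psi(t)$ and $\mathbb EF^D(\mathfrak q_A)\to\varphi^D(t)$. If $t>0$, also $\mathbb E\min\{F^N(\mathfrak q_A),m\}\to\varphi^N(t)$.*

*Proof.* Put $Y=A^{1/2}Z$. The function $\|\cdot\|^{\min(\kappa,1)}$ is subadditive. So $\|A^{1/2}\gamma\|^{\min(\kappa,1)}$ moves by at most $\delta$ when $\gamma$ moves by $c_\delta\sqrt m$. Its moments are bounded, and Gaussian isoperimetry gives
$$\mathbb P\big\{\big|\|A^{1/2}\gamma\|^\kappa-t(A)\big|>\delta\big\}\le C_\delta e^{-c_\delta m}. \tag{6}$$
Also, since $e^{-s|x|^2}=\mathbb Ee^{i\sqrt s\gamma^\top x}$,
$$\mathbb Ee^{-s|Y(r)|^2}=\mathbb E\exp\big(-rs^{\kappa/2}\|A^{1/2}\gamma\|^\kappa\big). \tag{7}$$

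Let $N$ be the number of jumps of $Y$ of length greater than 1, and let $Y_0$ be $Y$ without these jumps. They are independent of $Y_0$, and $N$ is Poisson with mean at most $Ct(A)$. The quadratic variation of $Y_0$ is a subordinator with bounded mean and jumps at most 1. By Burkholder's inequality, $\sup_{[0,1]}|Y_0|$ has all moments bounded independently of $m$.

(a) On the functions of $\mathbb H^D$ that vanish at the $N$ large jumps, $\mathfrak q_A(g)=|\int g'Y_0|^2$. Interlacing gives $h^D\le N+\int|Y_0|^2$.

(b) Let $P$ be the orthogonal projection that annihilates the large jumps, and let $S_0$ be the bridge of $Y_0$. If $\int g=1$, then $PY_0(1)=P\int g\,dY+P\int g'S_0$. By Cauchy–Schwarz,
$$F^N(\mathfrak q_A)\le\Big(1+\int|S_0|^2\Big)\Big/|PY_0(1)|^2 .$$
Subadditivity of $s^{\kappa/2}$ gives $t(A^{1/2}PA^{1/2})\ge t(A)-CNm^{-\kappa/2}$. This is at least $t_0/2$ outside an event of probability $O(m^{-2})$.

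Fix such a $P$. The law of $Y_0$ is that of $Y$ conditioned on $N=0$, an event of probability at least $c$. So (6) and (7), applied to $A^{1/2}PA^{1/2}$, yield
$$\mathbb P\{|PY_0(1)|^2\le x^{-1/2}\}\le C\exp(-t_0x^{\kappa/4}/4)+Ce^{-cm}.$$
The numerator exceeds $x^{1/2}$ with probability $O(x^{-2})$. This proves (b).

(c) Let $\Delta_i$ be the increments of $Y$ on a grid of mesh $1/k$. By (6) and (7), the $|\Delta_i|^2$ converge in law to the increments of $\tau$. For $i\ne j$, given $\Delta_j$, the variable $\Delta_j^\top\Delta_i$ is stable with scale at most $\sqrt{K/m}\,|\Delta_j|$. It therefore tends to 0 in probability.

The map $g\mapsto\int g\,dY-\sum_ig(i/k)\Delta_i$ has squared Hilbert–Schmidt norm at most
$$\int_0^1|Y(r)-Y(\lfloor kr\rfloor/k)|^2dr.$$
Treating $Y_0$ and the large jumps separately shows that this tends to 0 in probability as $k\to\infty$, uniformly on $\mathcal A$. Hence $\mathfrak q_A\to\mathfrak q^t$ in law for the trace norm.

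The maps $h^D$ and $F^D$ are continuous for that norm, and so is $F^N$ wherever $\mathfrak q(1)>0$. Uniform integrability follows from (a), (b) and $F^D\le1/12$. ∎

The next lemma is proved in Appendix B.

**Lemma 3.** *There are constants $\mathsf h,\mathsf f>0$ such that, as $t\to\infty$,*
$$\psi(t)\sim\mathsf h\,t^\nu,\qquad \varphi^D(t)\sim\varphi^N(t)\sim\mathsf f\,t^{-2\nu}.$$
*They satisfy $\mathsf f\mathsf h^2=1/c(\kappa)\ge1/4$, with equality exactly when $\kappa=2$.*

### A.2. Proof of Theorem 1

Fix a small $\varepsilon>0$ and put $t_\pm=\{(1\pm\varepsilon)\ell/\mathsf h\}^{1/\nu}$. By Lemma 3 we can fix $\ell$ so large that
$$\psi(t_-)+2<\ell<\psi(t_+),\qquad \ell^2\varphi^D(t_+)\ge\frac{1-3\varepsilon}{c(\kappa)},\qquad \ell^2\varphi^N(t_-)\le\frac{1+3\varepsilon}{c(\kappa)}. \tag{8}$$

**Step 1: two identities.** Fix either boundary condition. Let $A_{-b}$ be the matrix (5) for all blocks except $b$. Let $h_b$ and $F_b$ be the values of $h$ and $F$ at the form $|A_{-b}^{1/2}I_bg|^2$.

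Let $(g_b(w))_b$ be the minimizer in (5) for all blocks. Then $g_b(w)$ minimizes
$$\mathcal E(g)+(w-I_bg)^\top A_{-b}(w-I_bg),$$
so the linear map $w\mapsto I_bg_b(w)$ has trace $h_b$. These maps add up to the identity. Hence
$$\sum_bh_b=m. \tag{9}$$

The space $\{\sum I_bg_b=0\}$ is a Hilbert space for $\sum\mathcal E(g_b)$. Let $(T_{bb'})$ be the Gram matrix of the linear forms $g\mapsto\int g_b$ on this space. Optimizing first over the other blocks gives $T_{bb}=F_b$. Therefore
$$T^*=\sum_bF_b+\sum_{b\ne b'}T_{bb'}. \tag{10}$$
Multiplying the increments in each block $b$ by a sign $s_b$ preserves the law of $Z$. It leaves every $A_{\mathcal B}$ and $F_b$ unchanged, and it multiplies $T_{bb'}$ by $s_bs_{b'}$.

**Step 2: location of the scale.** Let $\bar h(A)=\mathbb Eh(\mathfrak q_A)$. Define $h_1',h_2'$ like $h_1,h_2$, but with the matrix $A=A_{\{3,\dots,B\}}$. Then $h_i'\ge h_i$. By (9) and exchangeability,
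$$\mathbb Eh_1=\frac mB,\qquad \mathbb Eh_1'=\frac m{B-1},\qquad B\,\mathbb Eh_1^2+B(B-1)\,\mathbb Eh_1h_2=m^2 .$$
Fourth moments are bounded, by Lemmas 1 and 2(a) and the bound $h\le m$. Thus $h_i'-h_i\to0$ in $L^2$, and $\mathbb Eh_1'h_2'\to\ell^2$.

Given $A$, the variables $h_1',h_2'$ are independent with mean $\bar h(A)$. So $\bar h(A)\to\ell$ in $L^2$. The same argument applies with $B+O(1)$ blocks. By Lemma 2(c) and (8), whenever $|\mathcal B|=B-O(1)$,
$$\mathbb P\{t(A^D_{\mathcal B})\le t_+,\ t(A^N_{\mathcal B})\ge t_-\}\to1. \tag{11}$$

**Step 3: lower bound for $T$.** In case $D$, the matrix $(T_{bb'})$ has norm at most $1/12$. Averaging over signs shows that the second sum in (10) has second moment $O(B)$.

Fix $k$. For $b\le k$ we have $F_b\ge F_b'$, where $F_b'$ is computed with $A_{\{k+1,\dots,B\}}$. Given this matrix, the $F_b'$ are iid and bounded. By (11) and Lemma 2(c), their conditional mean is at least $\varphi^D(t_+)-o_{\mathbb P}(1)$. Exchangeability and convexity give
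$$\mathbb E\Big(\varphi^D(t_+)-\frac1B\sum_bF_b\Big)_+\le\mathbb E\Big(\varphi^D(t_+)-\frac1k\sum_{b\le k}F_b'\Big)_+\le k^{-1/2}+o(1).$$
As $k$ is arbitrary,
$$T/B\ge T^D/B\ge\varphi^D(t_+)-o_{\mathbb P}(1). \tag{12}$$

**Step 4: upper bound and conclusion.** In case $N$, let $\Omega$ be the event that $A_{-b}\in\mathcal A$, $t(A_{-b})\ge t_-$ and $F_b\le m$ for every $b$. Since $A_{-b}\succeq A_{\{1,\dots,B\}}$, Lemmas 1 and 2(b) and (11) give $\mathbb P(\Omega)\to1$.

The event $\Omega$ is invariant under changes of sign. By (10) and Lemma 2(c),
$$\mathbb E[T1_\Omega]\le\mathbb E[T^N1_\Omega]=\sum_b\mathbb E[F_b1_\Omega]\le B\{\varphi^N(t_-)+o(1)\}.$$

Put $R_m=c(\kappa)m^2/\mathcal U$. By (3), (8) and (12), we have $R_m\ge1-3\varepsilon-o_{\mathbb P}(1)$ and $\mathbb E[R_m1_\Omega]\le1+3\varepsilon+o(1)$. Markov's inequality gives $\limsup\mathbb P(|R_m-1|>\sqrt\varepsilon)\le C\sqrt\varepsilon$, with an absolute constant $C$. Letting $\varepsilon\to0$ ends the proof. ∎

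### A.3. Proof of Theorem 2

**Step 1: an inequality for random potentials.** Let $(v_i)_{i\in\mathbb Z}$ be iid in $[0,\infty]$, with $\mathbb P(v_0=\infty)>0$. On each run of finite sites, let $G$ be the inverse of $-\Delta+v$ with zero boundary conditions, where $\Delta$ is the discrete Laplacian. Set $G=0$ elsewhere. Put
$$f(k)=\mathbb EG(0,k),\qquad \bar F=\sum_{k\in\mathbb Z}f(k),\qquad \bar h=1-2f(0)+2f(1).$$
We claim that
$$1+4\bar F\ge\bar h^{-2}. \tag{13}$$

The argument uses reflection positivity, in the sense of Fröhlich et al. (1978). Let $x_0^+=1$, and let $(x_j^+)$ solve the homogeneous equation at the sites $j\ge1$, vanishing from the first infinite one onwards. Let $x^-$ be the independent copy built in the same way from the potential reflected about $1/2$. The Wronskian formula reads
$$G(1-i,j)=\frac{x_i^-x_j^+}{1-x_1^-x_1^+},\qquad i,j\ge0,\quad i+j\ge1.$$
Set $\mu_k=f(k-1)$ for $k\ge1$, and $\mu_0=1+\mu_2$. Then, for all $i,j\ge0$,
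$$\mu_{i+j}=\sum_{k\ge0}\mathbb E[x_i^+(x_1^+)^k]\;\mathbb E[x_j^+(x_1^+)^k].$$
This Hankel matrix is positive semidefinite, and $\mu_k$ decays geometrically. By Hamburger's theorem, $\mu_k=\int x^k\mu(dx)$ for a positive measure $\mu$ compactly supported in $(-1,1)$.

The measure $(1-x^2)\mu(dx)$ is a probability. Under it, $(1-x)/(1+x)$ has mean $\bar h$, and $\{(1+x)/(1-x)\}^2$ has mean $1+4\bar F$. Jensen's inequality gives (13).

**Step 2: discretization.** Fix $k\ge2$ and, in this subsection only, put $n=km$. When $\mathcal U(Z)>0$,
$$\frac1{\mathcal U(Z)}\ge\min_v\int_0^1(r-v^\top Z(r))^2dr\ge\frac1{(n+1)^3}\int_0^1T_s\,ds,$$
where
$$T_s=\min_{v,\,z}\sum_{j=0}^n\Big\{j-z-v^\top Z\Big(\frac{j+s}{n+1}\Big)\Big\}^2 .$$
The law of $T_s$ does not depend on $s$. It suffices to show that, uniformly in $Z$,
$$\mathbb E\big((k^2-1)/4-T_0/n\big)_+\to0. \tag{14}$$
Indeed, this gives $m^2/\mathcal U(Z)\ge(1-k^{-2})/4-o_{\mathbb P}(1)$ for every $k$.

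Let $x_i$ be the iid symmetric increments on the grid, extended to an infinite sequence. Summation by parts gives $T_0\ge2\sum g_i-\sum(g_{i+1}-g_i)^2$ for every $g$ supported in $\{1,\dots,n\}$ with $\sum g_ix_i=0$.

Fix $\varepsilon\in(0,1)$ and integers $n_0,j_1$. Form $B=\lfloor\varepsilon(1-\varepsilon)n\rfloor$ blocks with independent sizes, $\mathbb P(n_b=i)=\varepsilon(1-\varepsilon)^i$ for $i\ge0$. Treat a block as empty if $n_b>n_0$. Add $j$ one-site blocks, with $j\in[j_1,2j_1)$ chosen below. Follow each block by a separating site. With probability tending to 1, everything fits into $\{1,\dots,n\}$.

Let $D=\bigoplus D_b$ be the matrix of $-\Delta$ on the blocks with zero boundary conditions, and let $\mathbf X$ have rows $x_i^\top$. For $\lambda>0$, now put
$$G=(D+\lambda^{-1}\mathbf X\mathbf X^\top)^{-1}.$$
As $\lambda\downarrow0$, $1^\top G1$ decreases to a limit, which is at most $T_0$ when the blocks fit. All bounds below are uniform in $\lambda$ and $Z$.

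We have $\|G\|\le C(n_0)$. By sign symmetry, the off-diagonal blocks contribute to $1^\top G1$ a centred term of variance $O(n)$. Resampling one block changes the restriction of $G$ to the others by a matrix of rank at most $2n_0$. It thus changes $\sum_b1^\top G_{bb}1$ by $O(1)$. The Efron–Stein inequality gives
$$\operatorname{Var}(1^\top G1)=O(n),\qquad \mathbb E\,1^\top G1\ge B\,\mathbb E\,1^\top G_{11}1. \tag{15}$$
Moreover, $I-D^{1/2}GD^{1/2}$ is a positive contraction of rank at most $m$. So
$$\mathbb E\operatorname{tr}(I-D_1G_{11})\le m/B. \tag{16}$$

**Step 3: reduction to a potential.** The Schur complement formula gives $G_{11}=(D_1+M)^{-1}$, where
$$M=\mathbf X_1A_j\mathbf X_1^\top,\qquad A_j=\Big(\lambda I+\sum_{b\ne1}\mathbf X_b^\top D_b^{-1}\mathbf X_b\Big)^{-1},$$
and $j$ is the number of added blocks. We choose $j$ by a pigeonhole argument in the spirit of Montanari (2008). For a fresh increment $x$, the numbers $p_j=\mathbb E(2+x^\top A_jx)^{-1}$ increase within $[0,1/2]$. So some $j\in[j_1,2j_1)$ satisfies $p_{j+n_0}-p_j\le n_0/j_1$.

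Let $M^0$ be the diagonal of $M$. Put $R=(2I+M)^{-1}$, $R^0=(2I+M^0)^{-1}$ and $G^0=(D_1+M^0)^{-1}$. The matrix $R$ is a corner of the matrix $G$ obtained by splitting block 1 into one-site blocks. It follows that $R_{ii}\ge R_{ii}^0$, with mean difference at most $n_0/j_1$.

In that system the one-site blocks are exchangeable, and their corner has norm at most $1/2$. So $\mathbb ER_{ii'}^2\le1/j_1$ for $i\ne i'$. The resolvent identity gives
$$G_{11}-G^0=\{I+G_{11}(2I-D_1)\}(R-R^0)\{I+(2I-D_1)G^0\}.$$
Hence $\mathbb E\|G_{11}-G^0\|\le C(n_0)j_1^{-1/2}$.

**Step 4: conclusion.** Given $A_j$, apply (13) to the potential equal to $\infty$ with probability $\varepsilon$ and to $x_i^\top A_jx_i$ otherwise. By the renewal-reward theorem,
$$\bar F=\varepsilon\,\mathbb E[1^\top G^01\mid A_j],\qquad \bar h=\varepsilon+\varepsilon\,\mathbb E[\operatorname{tr}(I-D_1G^0)\mid A_j],$$
up to errors of at most $\mathbb E[(n_1+1)^3;n_1>n_0]$. Jensen's inequality, (15) and (16) now yield
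$$\frac1n\mathbb E\,1^\top G1\ge\frac{1-\varepsilon}4\Big[\Big(\varepsilon+\frac1{k(1-\varepsilon)}\Big)^{-2}-1\Big]-\delta .$$
Here $\delta$ is arbitrarily small when $n_0$, then $j_1$, then $m$ are large. Use the variance bound in (15), and let $\lambda\downarrow0$ along a sequence on which $j$ is constant. Since $\varepsilon$ is arbitrary, (14) follows. ∎

### A.4. Proof of Proposition 3

**Step 1: clusters of large errors.** Under (A2), the noise is regularly varying with index $2\kappa$, satisfies the anticlustering condition, and is geometrically $\beta$-mixing. See Mikosch and Stărică (2000), Mikosch and Wintenberger (2013, Section 4.4) and Francq and Zakoïan (2006).

Theorem 3.6 and Lemma 6.2 of Basrak, Planinić and Soulier (2018) therefore give the following. Cut $(n^{-1/(2\kappa)}\epsilon_t)_{t\le n}$ into stretches whose length is a small power of $n$. View them as null sequences modulo shifts, with the uniform norm. Their point process, with rescaled time, converges to
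$$\sum_i\delta_{(r_i,\,P_i\xi^{(i)})}.$$
Here $(r_i,P_i)$ is Poisson with intensity $dr\,2\kappa y^{-2\kappa-1}dy$, and the $\xi^{(i)}$ are independent copies of a sequence $\xi=(\xi_t)_{t\in\mathbb Z}$. Like the noise, $\xi$ has iid symmetric signs given its moduli.

Let $H\ge0$ be a $2\kappa$-homogeneous function of $(x_t)_{t\ge0}$ that vanishes when $x_0=0$. Formula (3.12) of Planinić and Soulier (2018) shows that $\mathbb E\sum_uH(\xi_{u+\cdot})$ is a fixed multiple of the mean of $H$ at the spectral tail process. For GARCH errors, this mean is proportional to
$$\mathbb EH\big((\eta_t\sqrt{\pi_0\cdots\pi_{t-1}})_{t\ge0}\big).$$
Put $\rho_i=\mathbb E\pi_0^{i\kappa/4}$. We obtain, uniformly in $t_1\le t_2\le t_3\le t_4$,
$$\mathbb E\sum_u\prod_{i=1}^4|\xi_{u+t_i}|^{\kappa/2}\asymp\rho_3^{\,t_2-t_1}\rho_2^{\,t_3-t_2}\rho_1^{\,t_4-t_3}. \tag{17}$$
Since $\rho_0=\rho_4=1$, the strict Cauchy–Schwarz inequality gives $\rho:=\rho_2<1$ and $\rho_1,\rho_3<\sqrt\rho$.

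For $s<t$, put $p(s,t)=|\xi_s\xi_t|^\kappa\rho^{s-t}$. Applying (17) to overlapping pairs and to disjoint pairs gives
$$\mathbb E\sum_sp(s,s+j)\asymp1,\qquad \mathbb E\sum_u\sqrt{p(s+u,t+u)\,p(s'+u,t'+u)}\le Ce^{-c(|s-s'|+|t-t'|)}. \tag{18}$$

Define $f_j=\rho^{-j/\kappa}\sum_s\xi_s\xi_{s+j}$. Given the moduli, its terms are orthogonal. For any sub-sum $f$ selected from the moduli, subadditivity of $x^{\kappa/2}$ therefore gives
$$\mathbb E|f|^\kappa\le\mathbb E\sum_{s\text{ selected}}p(s,s+j)\le C. \tag{19}$$

For pairs at a fixed lag, Cauchy–Schwarz gives $(\mathbb E\sum p)^2\le\mathbb E\max p\cdot\mathbb E(\sum\sqrt p)^2$. By (18), $\mathbb E\max_sp(s,s+j)\ge c$. The Walsh coefficients of a function of signs are bounded by its $L^\kappa$ norm. So, for summable $w$ and $f^w=\sum_jw_jf_j$,
$$\|f^w\|_{L^\kappa}\ge c\|w\|_\infty. \tag{20}$$

For a centred $f(\xi)\in L^\kappa$, the LePage series
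$$Z[f](r)=\sum_{r_i\le r}P_i^2f(\xi^{(i)})$$
defines a centred $\kappa$-stable Lévy process (Samorodnitsky and Taqqu, 1994, Theorem 1.4.5). It is linear in $f$, and its scale is proportional to $\|f\|_{L^\kappa}$. By Doob's inequality,
$$\mathbb E\sup_{[0,B]}|Z[f]|\le CB^{1/\kappa}\|f\|_{L^\kappa}. \tag{21}$$

**Step 2: weighted autocovariances.** For $u_j=O(1/j)$, put
$$Z_n^u(r)=n^{-1/\kappa}\sum_{t\le nr}\epsilon_t\sum_{j\ge1}u_j\epsilon_{t-j},\qquad w_j=\rho^{j/\kappa}u_j .$$
We claim that $\sup|Z_n^u|=O_{\mathbb P}(1)$ and that $Z_n^u\to Z[f^w]$ in law in $L^2[0,1]$. The convergence holds jointly with the value at 1, and jointly over finitely many $u$.

The lags $j>n$ contribute $O_{\mathbb P}(n^{1/2-1/\kappa})$, uniformly in $r$. Given the moduli of the errors, the rest is a martingale with variance at most $\|u\|_2^2V_n$, where $V_n=n^{-2/\kappa}\sum_{|t|\le n}\epsilon_t^4$. The errors below $\delta n^{1/(2\kappa)}$ contribute to $V_n$ a term of mean $O(\delta^{4-2\kappa})$. In particular $V_n=O_{\mathbb P}(1)$.

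This bounds the supremum. It also bounds by $\|u\|_2^2V_n/k$ the conditional mean squared $L^2$ distance to the discretization of mesh $1/k$. It is thus enough to treat finite-dimensional laws and finitely supported $u$.

By the same variance bound and Cauchy–Schwarz, products with a factor below $\delta n^{1/(2\kappa)}$ are negligible as $\delta\to0$. The corresponding terms of the limit series are negligible too, because $\sum_iP_i^4\sum_t(\xi_t^{(i)})^4<\infty$ almost surely. With probability tending to 1, no remaining product straddles two stretches. Their sum within a stretch is an almost everywhere continuous functional that vanishes near 0. The point process convergence proves the claim.

**Step 3: the effect of estimation.** Take $0<\delta<1/\kappa-1/2$ with $e=d_0-\delta\ne0$. On a small complex neighbourhood of $\theta_0$, the coefficients $\gamma_j$ of $a_\theta(z)(1-z)^d/b_\theta(z)$ are $O(j^{-1-e})$, and their differences are $O(j^{-2-e})$. Abel summation bounds $|\sum_{j\ge t}\gamma_je^{ijx}|$ by $Ct^{-1-e}/|x|$ for $|x|\ge1/t$, and by $C(t^{-e}+|x|^e)$ otherwise.

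The spectral density of $X$ is $O(|x|^{-2d_0})$. Integration gives
$$\|\tilde\epsilon_t(\theta)-\epsilon_t(\theta)\|_{L^2}\le Ct^{-1/2+\delta},\qquad \|\epsilon_t(\theta)\|_{L^2}\le C.$$
By Cauchy's formula, the same bounds hold for the supremum of any derivative over a smaller neighbourhood.

Let $\mathbf z_t(\theta)=\epsilon_t(\theta)\big(\partial_\theta\epsilon_t(\theta)^\top,\epsilon_{t-1}(\theta),\dots,\epsilon_{t-m}(\theta)\big)^\top$, and let $\tilde{\mathbf z}_t$ be its observable version. Let $J,\Psi$ be the limits of $\hat J,\hat\Psi$. The bounds above, consistency, Taylor's formula and the ergodic theorem give, uniformly in $k\le n$,
$$\sum_{t\le k}\tilde{\mathbf z}_t(\hat\theta_n)=\sum_{t\le k}\mathbf z_t(\theta_0)+k\binom J\Psi(\hat\theta_n-\theta_0)+o_{\mathbb P}\big(n^{1/\kappa}+n|\hat\theta_n-\theta_0|\big). \tag{22}$$

The coordinates of $\partial_\theta\epsilon_t(\theta_0)$ are the filters $-z^i/a(z)$, $z^i/b(z)$ and $\log(1-z)$ applied to the noise. Their coefficient sequences are $O(1/j)$. No nontrivial combination of these filters is a polynomial. Indeed, the logarithm would have to be absent. By coprimality, $a$ and $b$ would then divide their numerators. These have degrees at most $p,q$ and vanish at 0, so they are zero by (A1). In particular $J$ is invertible.

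With probability tending to 1, the normal equations hold. At $k=n$, (22) and Step 2 then give $n(\hat\theta_n-\theta_0)=O_{\mathbb P}(n^{1/\kappa})$. The normal equations also give $\sum_{t\le n}\hat Y_t=n\hat\gamma_m$.

The matrix $(-\Psi J^{-1},I)$ annihilates the linear term of (22). The $i$th coordinate of $n^{-1/\kappa}\sum_{t\le nr}\hat Y_t$ is therefore $Z_n^{u^i}(r)+o_{\mathbb P}(1)$, uniformly in $r$. Here $u^i$ is the projection in $\ell^2$ of the $i$th unit sequence onto the orthogonal complement of the filter sequences.

By the observation on polynomials, $u^1,\dots,u^m$ are linearly independent. Let $w^1,\dots,w^m$ be the corresponding weights and put $Z^{(m)}=(Z[f^{w^i}])_{i\le m}$. This process is non-degenerate by (20), so its normalizing matrix is almost surely invertible. The continuous mapping theorem ends the proof. ∎

### A.5. Proof of Theorem 4

Write $Z=Z^{(m)}$, extended to $[0,\infty)$. Identify $v\in\mathbb R^m$ with $w=\sum_iv_iw^i$, so that $v^\top Z=Z[f^w]$. By Proposition 3, we must show that $\mathcal U(Z)/m^2\to c(\kappa)$.

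**Step 1: symmetry at high lags.** By (18), the family $(\sqrt{p(s,t)})_{s<t}$ is almost surely summable. If it vanishes identically, set all the functionals below to zero. Otherwise let $(s^*,t^*)$ be the first pair that maximizes $p$, and put $k^*=\lfloor(s^*+t^*)/2\rfloor$.

With $j_0=\lceil\log^2m\rceil$, write $f_j=\tilde f_j+f_j^\circ+e_j$, where
$$\tilde f_j=1\{t^*-s^*>j_0\}\,\rho^{-j/\kappa}\!\!\sum_{s\le k^*<s+j}\!\!\xi_s\xi_{s+j},\qquad f_j^\circ=1\{t^*-s^*\le j_0,\ j\le2j_0\}\,f_j .$$
Changing the signs of all $\xi_t$ with $t>k^*$ negates every $\tilde f_j$. The family $(Z[\tilde f_j])_j$ is therefore jointly symmetric. It is independent of $(Z[f_j^\circ])_j$, since the two use disjoint parts of the Poisson process.

Every pair $(s,t)=(s,s+j)$ that occurs in $e_j$ satisfies
$$|s-s^*|+|t-t^*|\ge\max(j,j_0)/2.$$
There are two cases. If $t^*-s^*>j_0$, the pair lies on one side of the cut, so the distance is at least $j$ and at least $(t^*-s^*)/2$. Otherwise $j>2j_0$, and the distance is at least $j-j_0$.

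Since $p(s,t)\le\sqrt{p(s,t)p(s^*,t^*)}$, we can use (19) and sum (18) over the distant pairs. This gives
$$\|e_j\|_{L^\kappa}\le Ce^{-c(j+j_0)}. \tag{23}$$
By (21), $\mathbb E\sum_j\sup_{[0,m]}|Z[e_j]|$ is smaller than any negative power of $m$. Let $\tilde Z$ be the symmetric process obtained from $Z$ by replacing each $f_j$ with $\tilde f_j$.

**Step 2: upper bound for $\mathcal U(Z)$.** Choose $\ell$ as in (8). The bound (12) holds for $T^D(\tilde Z)$. If $\tilde Z$ is degenerate, complete a basis of its coordinates with independent symmetric stable processes, which can only lower $T^D$.

Let $g$ be the maximizer for $T^D(\tilde Z)$, viewed as a function on $[0,B]$. Then $\int g^2\le\mathcal E(g)\le B$, so $\int|g|^\kappa\le B$ and $\int|g'|\le B$.

Let $\hat v$ be the minimizer in (4) for $Z$. Since $\sum_b\mathcal E(I_b^\dagger\hat v)\le B/12$, Lemma 1 and (20) give $\|\hat w\|_\infty\le C$ with probability tending to 1. Using $\int g\,d\tilde Z=0$, we obtain
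$$\begin{aligned}T^D(Z)&\ge2\!\int g-\mathcal E(g)-2\hat v^\top\!\int g\,dZ\\&\ge T^D(\tilde Z)-C\sum_{j\le2j_0}\Big|\int g\,dZ[f_j^\circ]\Big|-CB\sum_j\sup_{[0,B]}|Z[e_j]| .\end{aligned}$$
By independence, the first sum has mean $O(j_0B^{1/\kappa})$. This is $o(B)$ because $\kappa>1$. The last term is $o_{\mathbb P}(1)$. Thus (12) holds for $Z$. As $\varepsilon$ is arbitrary, $\mathcal U(Z)\le\{c(\kappa)+o_{\mathbb P}(1)\}m^2$.

**Step 3: lower bound for $\mathcal U(Z)$.** Restrict to the weights with $w_j=0$ for $j\le2j_0$. This can only lower $\mathcal U$, and it leaves a dimension $m'\ge m-2j_0$. On this subspace the $f_j^\circ$ disappear. By (20) and (23), $\tilde Z$ has scale at least $c\|w\|_\infty$ there, so it is non-degenerate.

Take $B=\lfloor m'/\ell\rfloor$. Theorem 1 gives
$$T(\tilde Z)=\frac{B^3}{c(\kappa)m^2}\{1+o_{\mathbb P}(1)\},$$
which is of order $B$. Let $v$ attain the minimum in (3) for $\tilde Z$. Lemma 1 gives $\|w\|_\infty=O_{\mathbb P}(1)$, and hence $\sup_{[0,B]}|v^\top(Z-\tilde Z)|=o_{\mathbb P}(1)$.

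A multiple $\{1+o_{\mathbb P}(1)\}v$ is therefore admissible in (3) for $Z$, and it shows that $T(Z)\le\{1+o_{\mathbb P}(1)\}T(\tilde Z)$. This proves the first assertion.

The second assertion follows from $u_m(1-\alpha)/m^2\to4>c(\kappa)$. ∎

## Appendix B. Explicit calculation of $c(\kappa)$

We prove Lemma 3 by the Riccati method of Frisch and Lloyd (1960) and Halperin (1965). Bienaimé and Texier (2008) applied this method to localization in heavy-tailed potentials.

Put $\beta=\kappa/2$, and stretch $[0,1]$ to length $L=t^\nu$. The subordinator then has exponent $s^\beta$, $h^D$ is unchanged, and $F^*$ is multiplied by $L^3$. We must show that, on $[0,L]$, $\mathbb Eh^D\sim\mathsf hL$ and $\mathbb EF^*\sim\mathsf fL$.

### B.1. Existence of the limits

Let $W^N(r)$ be the minimum of $\int_0^rg'^2+\int_0^rg^2d\tau$ under $g(0)=1$. Define $W^D(r)$ with the additional condition $g(r)=0$. Let $M^*(r)$ be the integral of the minimizer $g_r^*$. By the maximum principle, $g_r^D$ increases with $r$ and stays below $g_r^N$. Hence $W^D(r)\downarrow W$ and $M^D(r)\uparrow M$ as $r\to\infty$.

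For $r\ge1$,
$$W^*(r)\ge\min_x\{(1-x)^2+\tau(1)x^2\}=\frac{\tau(1)}{1+\tau(1)},$$
which has all negative moments. The function $g=g_r^N$ is decreasing and solves $dg'=g\,d\tau$. Therefore
$$g(j-1)\ge g(j)\Big\{1+\int_{j-1}^j(x-j+1)\,d\tau(x)\Big\}.$$
The factors in braces are iid and exceed 1. So all moments of $M^*(r)$ are bounded in $r$.

Let $G$ be the Dirichlet Green function on $[0,L]$. Denote by $(W_\pm,M_\pm)$ the independent Dirichlet pairs for the two sides of a point $r$. Then
$$G(r,r)=\frac1{W_-+W_++\Delta\tau(r)},\qquad \int G(r,s)\,ds=(M_-+M_+)G(r,r).$$
Also $h^D=\int G(r,r)\,d\tau(r)$ and $F^D=\iint G$.

Put $\phi(s)=\mathbb Ee^{-sW}$ and $\chi(s)=\mathbb E[Me^{-sW}]$. The identity $1/x=\int_0^\infty e^{-sx}ds$, Mecke's formula for the jumps and monotone convergence give the Dirichlet limits
$$\mathsf h=\int_0^\infty\beta s^{\beta-1}\phi^2\,ds,\qquad \mathsf f=2\int_0^\infty\phi\chi\,ds .$$
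For $\beta=1$ we have $d\tau=dr$, and the first formula is immediate.

Each $F^*$ equals the integral of its maximizer. The Neumann and Dirichlet maximizers differ by a solution of the homogeneous equation, and the Neumann one equals $M^N(L)/W^N(L)$ at 0. By symmetry between the endpoints,
$$\mathbb E(F^N-F^D)=2\,\mathbb E\big[M^N(L)M^D(L)/W^N(L)\big]=O(1).$$
The Neumann limit is therefore also $\mathsf f$.

### B.2. Comparison with the Brownian constant

Let $dy'=y\,d\tau$, with $y(0)=0$ and $y'(0)=1$. By time reversal, $(y'(r),\int_0^ry)/y(r)$ has the law of $(W^D(r),M^D(r))$. This pair evolves according to
$$dW=-W^2dr+d\tau,\qquad dM=(1-WM)\,dr.$$
Apply Dynkin's formula to $e^{-sW}$ and $Me^{-sW}$ on $[1,L]$, divide by $L$, and let $L\to\infty$. We obtain
$$s\phi''=s^\beta\phi,\qquad -(s\chi')'+s^\beta\chi=\phi. \tag{24}$$

By the moment bounds, $\phi$, $\chi$ and their derivatives decay faster than any power at infinity. At the origin, $\phi(0)=1$, $\phi'$ is bounded by (24), and $s\chi'(s)\to0$ by dominated convergence. This justifies the integrations by parts below. First,
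$$\mathsf h=-2\int s\phi''\phi'=\int\phi'^2 .$$
Next, for the inner product $\langle f,g\rangle=\int(sf'g'+s^\beta fg)$, equations (24) give
$$\langle\chi,\chi\rangle=\mathsf f/2,\qquad \langle\chi,\phi\rangle=\int\phi^2,\qquad \langle\phi,\phi\rangle=1/2 .$$
Two applications of Cauchy–Schwarz yield
$$\mathsf f\,\mathsf h^2\ge4\Big(\int\phi^2\int\phi'^2\Big)^2\ge4\Big(\int\phi\phi'\Big)^4=\frac14 .$$
Equality forces $\phi$ to be an exponential, which (24) allows only for $\beta=1$. In that case $W=M=1$, so $\mathsf h=1/2$ and $\mathsf f=1$. This agrees with (2).

### B.3. Evaluation for $\kappa<2$

Put $z=2\nu s^{1/(2\nu)}$. The decaying solution of the first equation in (24) is
$$\phi=2^{1-\nu}z^\nu K_\nu(z)/\Gamma(\nu).$$
We use $(z^\nu K_\nu)'=-z^\nu K_{1-\nu}$ and $\int_0^\infty zK_{1-\nu}^2\,dz=\Gamma(\nu)\Gamma(2-\nu)/2$. They give
$$\mathsf h=\nu^{2\nu-1}\Gamma(2-\nu)/\Gamma(\nu).$$

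Regard $\chi$ as a radial function on $\mathbb R^2$, with radius $z$. The second equation in (24) becomes
$$(1-\Delta)\chi=H,\qquad H=(2\nu)^{2-2\nu}z^{2\nu-2}\phi\in L^1\cap L^2(\mathbb R^2).$$
There is no point mass at the origin, because $z\,\partial_z\chi\to0$. The classical formula for the integral of a power times $K_\nu J_0$ gives the Hankel transform
$$\hat H(k)=\int_0^\infty H(z)J_0(kz)z\,dz=2\nu^{2-2\nu}\Gamma(2\nu)\,{}_2F_1(2\nu,\nu;1;-k^2).$$
By Parseval's identity,
$$\mathsf f=\frac1\nu\int_0^\infty H\chi\,z\,dz=\frac1\nu\int_0^\infty\frac{\hat H(k)^2}{1+k^2}\,k\,dk=2\nu^{3-4\nu}\Gamma(2\nu)^2\int_0^\infty\frac{{}_2F_1(2\nu,\nu;1;-y)^2}{1+y}\,dy .$$
Multiplying by $\mathsf h^2$ gives (2) and completes the proof of Lemma 3. ∎
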